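\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Gibbs Measures of the Sharma-Mittal Entropy Satisfy the FKG
Inequality on the Majorization Lattice for $\beta$ Between $\alpha$ and $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S_{\alpha,\beta}$ be the Sharma-Mittal entropy, with $\alpha>0$, and
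draw an $n$-dimensional probability distribution with density proportional to
$e^{\lambda S_{\alpha,\beta}}$. We determine when all pairs of bounded
Schur-concave functions of this distribution are nonnegatively correlated.
This FKG inequality holds for all $n$ and all $\lambda\ge0$ if and only if
$\beta\le\max\{\alpha,1\}$. It holds for all $n$ and all $\lambda\le0$ if and
only if $\beta\ge\min\{\alpha,1\}$. For $\lambda\ge0$ we also find the order
of the correction to the threshold in dimension $n$, which has three different
forms according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The subadditivity of
$S_{\alpha,\beta}$ on the majorization lattice is recovered in the limit
$\lambda\to-\infty$.
\end{abstract}

\section{Introduction}

Majorization compares probability distributions by how concentrated they are
\cite{MO}. It makes the ordered probability simplex a lattice, on which the
Shannon entropy is subadditive and supermodular \cite{cv}. Random points of
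this lattice have also been studied, largely because of their role in
entanglement theory. The questions considered include the probability that two
such points are comparable \cite{JKM} and the laws of their meets and joins
\cite{BCGL}.

The Sharma-Mittal entropy $S_{\alpha,\beta}$ \cite{SM} contains the Tsallis
entropy ($\beta=\alpha$) and the R\'enyi entropy ($\beta=1$). Bruno and Vaccaro
\cite{BV} proved that it is subadditive on the majorization lattice for
$\alpha\ge0$, $\beta\ge1$, and supermodular for $\alpha>0$, $\beta\le\alpha$.
Yadav and Shkel \cite{YS} treated the R\'enyi and Tsallis entropies, and showed
that the R\'enyi entropy of order $\alpha\in(0,1)$ is not supermodular.
St\'evins \textit{et al.}\ \cite{SJDC} obtained both properties for all sums of
a concave function of the coordinates vanishing at $0$ and $1$.

In probability theory, supermodularity is best known as the hypothesis of the
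FKG theorem \cite{FKG}. If $W$ is supermodular on a finite
\emph{distributive} lattice, then increasing functions are nonnegatively
correlated under the Gibbs measure proportional to $e^{W}$. The result of
\cite{BV} therefore suggests a question: \emph{for which $\alpha$ and $\beta$
do the Gibbs measures $e^{\lambda S_{\alpha,\beta}}$ satisfy the FKG inequality
on the majorization lattice?} The FKG theorem gives no answer, because this
lattice is not distributive and the theorem is false on it (see
Section~\ref{sec:criterion}).

The closest earlier work known to us is that of Cohen and Sackrowitz \cite{CS}.
They proved that Schur-convex tests of homogeneity are unbiased in exponential
families with log-concave densities. This is a correlation inequality for
i.i.d.\ log-concave variables conditioned on their sum. We regard the
corresponding case of our results ($\beta=\alpha$, $\lambda\ge0$, with a
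log-concave Dirichlet reference measure), and the plan of conditioning on one
order statistic at a time, as theirs. In general, however,
$e^{\lambda S_{\alpha,\beta}}$ is neither a product nor log-concave. Other FKG
inequalities beyond distributive lattices concern finite lattices: Kerner and
N\'emethi \cite{KN} treat one measure on compositions of an integer, and
\cite{CU} treats setwise log-supermodular weights.

In this paper we answer the question for all $\alpha>0$ and
$\beta\in\mathbb R$. The FKG inequality holds in every dimension
\begin{itemize}
\item for all $\lambda\ge0$ if and only if $\beta\le\max\{\alpha,1\}$;
\item for all $\lambda\le0$ if and only if $\beta\ge\min\{\alpha,1\}$.
\end{itemize}
Thus it holds for all $n$ and all real $\lambda$ exactly in the region between
the Tsallis and the R\'enyi entropies. The first range is strictly larger than
the range $\beta\le\alpha$ of \cite{BV}, and it contains entropies that are not
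supermodular. The second range is exactly the one in which $S_{\alpha,\beta}$
is subadditive in every dimension. For $\lambda\ge0$ and large $n$, we further
show that the inequality survives beyond $\max\{\alpha,1\}$ by an amount of
order
\[
n^{-(1-\alpha)}\quad(\alpha<1),\qquad
1/\ln n\quad(\alpha=1),\qquad
n^{-(\alpha-1)/\alpha}\quad(\alpha>1),
\]
and no further. For $\alpha=1$ we obtain the sharp constant. These results hold
for every symmetric Dirichlet reference measure, with or without a Vandermonde
factor. The main tool is a pair of sufficient conditions, one for each end of
the probability vector, that take the place of the FKG lattice condition.

\section{Preliminaries}

For $n\ge2$, let $\cP_n$ be the set of vectors $\bp=(p_1,\dots,p_n)$ with
$p_1\ge\dots\ge p_n\ge0$ and $\sum_ip_i=1$. Let $\cP_n^\circ$ be the subset on
which $p_1>\dots>p_n>0$. Densities are taken with respect to
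$(n-1)$-dimensional Lebesgue measure.

\begin{definition}
For $\bp,\bq\in\cP_n$, we write $\bp\preceq\bq$ if
$\sum_{i\le k}p_i\le\sum_{i\le k}q_i$ for every $k$. A function $F$ on a set
$D\subseteq\cP_n$ is \emph{Schur-convex} if $F(\bp)\le F(\bq)$ whenever
$\bp,\bq\in D$ and $\bp\preceq\bq$. It is \emph{Schur-concave} if $-F$ is
Schur-convex.
\end{definition}

If $f$ is convex on an interval, then $\sum_if(p_i)$ is Schur-convex on the
vectors with entries in that interval \cite{MO}. The poset $(\cP_n,\preceq)$
is a lattice \cite{cv}, with least element $\bu=(1/n,\dots,1/n)$ and greatest
element $\be=(1,0,\dots,0)$. The partial sums of $\bp\wedge\bq$ are the
pointwise minimum of those of $\bp$ and $\bq$. The partial sums of
$\bp\vee\bq$ are the least concave majorant of the pointwise maximum. In
particular, both operations are continuous.

\subsection{Entropies}

Logarithms are natural, and throughout $\alpha>0$ and $\beta\in\mathbb R$.
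Put $g(\bp)=\sum_ip_i^\alpha$. The R\'enyi, Tsallis and Sharma-Mittal entropies
are
\[
H_\alpha=\frac{\ln g}{1-\alpha},\qquad
T_\alpha=\frac{g-1}{1-\alpha},\qquad
S_{\alpha,\beta}=\frac{e^{(1-\beta)H_\alpha}-1}{1-\beta}.
\]
At $\alpha=1$ and $\beta=1$ they are defined by continuity, so that $H_1=T_1$
is the Shannon entropy and $S_{\alpha,1}=H_\alpha$. All three are continuous
and Schur-concave on $\cP_n$, and vanish at $\be$. For every $\alpha$ we have
$g=1+(1-\alpha)T_\alpha$. Differentiating the definitions shows that
$S_{\alpha,\beta}=\Phi(T_\alpha)$, where $\Phi$ is smooth on
$\{T:1+(1-\alpha)T>0\}$ and
\begin{equation}\label{eq:Phi}
\Phi'(T)>0,\qquad
\frac{\Phi''(T)}{\Phi'(T)}=\frac{\alpha-\beta}{1+(1-\alpha)T}.
\end{equation}

\subsection{Gibbs measures}

Fix $a>0$ and $\kappa\ge0$. The reference measure $\nu$ is the probability
measure on $\cP_n$ with density proportional to $e^{W_0}$, where
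\begin{equation}\label{eq:W0}
W_0(\bp)=(a-1)\sum_i\ln p_i+\kappa\sum_{i<j}\ln(p_i-p_j),
\qquad \bp\in\cP_n^\circ .
\end{equation}
The choice $a=1$, $\kappa=0$ gives the uniform measure. The choice $\kappa=2$,
$a=d-n+1$ gives the law of the entanglement spectrum of a uniformly random pure
state in $\mathbb C^n\otimes\mathbb C^d$, for $d\ge n$ \cite{ZS}. The
\emph{Gibbs measure} at inverse temperature $\lambda\in\mathbb R$ is
\[
d\mu_\lambda=
\frac{e^{\lambda S_{\alpha,\beta}}\,d\nu}{\int e^{\lambda S_{\alpha,\beta}}\,d\nu}.
\]
Its dependence on $n,\alpha,\beta,a,\kappa$ is left implicit. All results below
hold for every choice of $a$ and $\kappa$.

\section{An FKG criterion on the majorization lattice}\label{sec:criterion}

We use the following version of the notion of association \cite{EPW}.

\begin{definition}
A probability measure on a Borel set $D\subseteq\cP_n$ is \emph{associated}, or
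\emph{satisfies the FKG inequality}, if $\Cov(F,G)\ge0$ for all bounded Borel
Schur-convex functions $F,G$ on $D$.
\end{definition}

Replacing Schur-convex by Schur-concave gives the same notion. By Chebyshev's
covariance inequality, every measure on a chain, such as $\cP_2$, is
associated.

The usual lattice condition does not imply association. After division by $14$,
the five vectors
\[
(6,4,2,2),\quad (6,4,4,0),\quad (6,5,3,0),\quad (8,2,2,2),\quad (8,3,3,0)
\]
form a sublattice of $\cP_4$. Hence the uniform measure on them is
log-supermodular. Three of them majorize the second vector, two majorize the
fourth, and only one majorizes both. Since $\frac15<\frac35\cdot\frac25$, this
measure is not associated.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be associated on $D$, and let $\ell\ge0$ be a Borel Schur-concave
function on $D$ with $0<\int\ell\,d\mu<\infty$. Then every bounded Borel
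Schur-convex $F$ on $D$ satisfies
\[
\frac{\int F\ell\,d\mu}{\int\ell\,d\mu}\le\int F\,d\mu .
\]
\end{lemma}
\begin{proof}
Apply the definition to $F$ and $-\min\{\ell,N\}$, and let $N\to\infty$.
\end{proof}

Our criterion describes what happens when mass is exchanged between one
coordinate and all the coordinates on one side of it, with the proportions of
the latter held fixed.

\begin{definition}
An \emph{upper slice} of $\cP_n^\circ$ is given by an index $1\le k\le n-2$ and
the first coordinates $\bx=(x_1,\dots,x_{k-1})$ of some element of
$\cP_n^\circ$. It is parametrized by
\[
\bp(m,\by)=(\bx,\,m,\,(s-m)\by),\qquad \by\in\cP_{n-k}^\circ .
\]
A \emph{lower slice} is given by an index $3\le k\le n$ and the last coordinates
$\bx=(x_{k+1},\dots,x_n)$ of some element of $\cP_n^\circ$. It is parametrized
by
\[
\bp(m,\by)=((s-m)\by,\,m,\,\bx),\qquad \by\in\cP_{k-1}^\circ .
\]
In both cases $\bx$ may be empty, $s=1-\sum_ix_i$, and we put
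\[
D_m=\{\by:\bp(m,\by)\in\cP_n^\circ\},\qquad J=\{m:D_m\neq\emptyset\}.
\]
\end{definition}

The set $J$ is an open interval. For $m\in J$, the set $D_m$ is defined by
$y_1<m/(s-m)$ on an upper slice, and by $y_{k-1}>m/(s-m)$ on a lower slice.
Thus $D_m$ is open and convex, and it is closed downwards for $\preceq$ among
strictly decreasing positive vectors. It grows with $m$ on an upper slice, and
with $-m$ on a lower slice.

We can now state the criterion.

\begin{theorem}\label{thm:criterion}
Let $W$ be continuously differentiable on $\cP_n^\circ$, and suppose that
$e^{W(\bp)}/\prod_ip_i^{a-1}$ is bounded for some $a>0$. Assume one of the
following conditions.
\begin{itemize}
\item[\rm(U)] On every upper slice and for every $m\in J$, the function
$\by\mapsto\partial_mW(\bp(m,\by))$ is Schur-convex on $D_m$.
\item[\rm(L)] On every lower slice and for every $m\in J$, the function
$\by\mapsto-\partial_mW(\bp(m,\by))$ is Schur-convex on $D_m$.
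\end{itemize}
Then the probability measure with density proportional to $e^W$ is associated.
\end{theorem}

\begin{proof}
\textbf{Case (U).} Let $\bx$ consist of the first $j$ coordinates of an element
of $\cP_n^\circ$, where $0\le j\le n-2$, and let $s=1-\sum_ix_i$. Let
$\pi_\bx$ be the probability measure on
\[
E_\bx=\{\bz\in\cP_{n-j}^\circ:(\bx,s\bz)\in\cP_n^\circ\}
\]
with density proportional to $e^{W(\bx,s\bz)}$. The bound on $e^W$ makes this
function integrable. We prove by downward induction on $j$ that every
$\pi_\bx$ is associated. The case $j=0$ is the theorem, and the case $j=n-2$
holds because $\cP_2$ is a chain.

Let $j=k-1\le n-3$, and consider the upper slice given by $\bx$. Write the
elements of $E_\bx$ as
\[
\bz(m,\by)=\bigl(m/s,\,(1-m/s)\by\bigr),\qquad m\in J,\ \by\in D_m .
\]
The Jacobian of this parametrization depends only on $m$. So, under $\pi_\bx$,
the conditional law of $\by$ given $m$ is $\pi_m:=\pi_{(\bx,m)}$. This is a
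measure on $E_{(\bx,m)}=D_m$, and it is associated by the inductive hypothesis.

Let $F$ be bounded, Borel and Schur-convex on $E_\bx$, and put
$F_m(\by)=F(\bz(m,\by))$. The partial sums of $\bz(m,\by)$ are
\[
z_1+\dots+z_i=1-(1-m/s)(1-y_1-\dots-y_{i-1}).
\]
Therefore $F_m$ is Schur-convex on $D_m$, and $F_m\le F_{m'}$ on $D_m$ whenever
$m<m'$ in $J$. We claim that
\[
\bar F(m)=\int F_m\,d\pi_m
\]
is nondecreasing in $m$.

Fix $m<m'$ in $J$, and recall that $D_m\subseteq D_{m'}$. Define $\ell$ on
$D_{m'}$ by
\[
\ell(\by)=
\begin{cases}
\exp\Bigl(-\displaystyle\int_m^{m'}\partial_\tau W(\bp(\tau,\by))\,d\tau\Bigr),
&\by\in D_m,\\[1ex]
0,&\by\notin D_m .
\end{cases}
\]
Then $\pi_m$ is proportional to $\ell\,\pi_{m'}$. Moreover, $\ell$ is
Schur-concave on $D_{m'}$. Indeed, let $\by\preceq\by'$ in $D_{m'}$. If
$\by'\notin D_m$, then $\ell(\by')=0\le\ell(\by)$. If $\by'\in D_m$, then both
vectors belong to $D_\tau$ for all $\tau\in[m,m']$, and (U) gives
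$\ell(\by')\le\ell(\by)$. Lemma~\ref{lem:tilt}, applied to $\pi_{m'}$, now
yields
\[
\bar F(m)\le\int F_{m'}\,d\pi_m\le\int F_{m'}\,d\pi_{m'}=\bar F(m'),
\]
which proves the claim.

For a second function $G$ of the same kind, we have
\[
\Cov_{\pi_\bx}(F,G)=
\mathbb E\bigl[\Cov_{\pi_m}(F_m,G_m)\bigr]+\Cov\bigl(\bar F(m),\bar G(m)\bigr).
\]
The first term is nonnegative by the inductive hypothesis. The second is
nonnegative by the claim and Chebyshev's inequality. This completes the
induction.

\smallskip
\noindent\textbf{Case (L).} We fix the last $j$ coordinates instead, and let
$\pi_\bx$ have density proportional to $e^{W(s\bz,\bx)}$. On the lower slice
with $k=n-j$, write $\bz(m,\by)=((1-m/s)\by,\,m/s)$. Its partial sums are
\[
z_1+\dots+z_i=(1-m/s)(y_1+\dots+y_i),\qquad i<k.
\]
Hence $F_m$ is Schur-convex, and for $m'<m$ we have $D_m\subseteq D_{m'}$ and
$F_m\le F_{m'}$ on $D_m$. The measure $\pi_m$ is proportional to
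$\ell\,\pi_{m'}$, where
$\ell(\by)=\exp\int_{m'}^{m}\partial_\tau W(\bp(\tau,\by))\,d\tau$ on $D_m$, and
$\ell=0$ elsewhere. By (L), $\ell$ is Schur-concave. As before, $\bar F$ and
$\bar G$ are monotone, now both nonincreasing, and the same covariance
decomposition concludes the proof.
\end{proof}

\section{The FKG inequality for the Sharma-Mittal entropy}

Each of the conditions (U) and (L) is preserved when two functions satisfying
it are added. We may therefore examine $W_0$ and $\lambda S_{\alpha,\beta}$
separately. On a slice we write $t=s-m$.

\begin{lemma}\label{lem:ref}
The function $W_0$ in \eqref{eq:W0} satisfies both {\rm(U)} and {\rm(L)}.
\end{lemma}
\begin{proof}
The terms $\ln(ty_j)$ and $\ln(ty_i-ty_j)$ are sums of a function of $m$ and a
function of $\by$. Their derivatives in $m$ do not depend on $\by$. The only
other terms that involve $\by$ are $\kappa\ln|x_i-ty_j|$ and
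$\kappa\ln|m-ty_j|$.

On an upper slice, the derivatives in $m$ of these terms are $\kappa$ times
\[
\frac{y_j}{x_i-ty_j}\qquad\text{and}\qquad\frac{1+y_j}{m-ty_j}.
\]
On a lower slice, the negatives of the derivatives are $\kappa$ times
\[
\frac{y_j}{ty_j-x_i}\qquad\text{and}\qquad\frac{1+y_j}{ty_j-m}.
\]
Each of the four expressions is a constant plus a positive multiple of the
reciprocal of its denominator. The denominators are positive and affine in
$y_j$, so the expressions are convex in $y_j$. Their sums over $j$ are therefore
Schur-convex.
\end{proof}

For $0<x\le1$, define
\[
L(x)=\frac{x^{\alpha-1}-1}{1-\alpha}\quad(\alpha\ne1),\qquad
L(x)=-\ln x\quad(\alpha=1).
\]
The function $L$ is nonnegative and decreasing, and
$T_\alpha(\bp)=\sum_ip_iL(p_i)$. On a slice, let $B$ be the set of positions
occupied by $t\by$, and put
\begin{equation}\label{eq:R}
R=\sum_{j\in B}p_j\bigl(L(p_j)-L(m)\bigr).
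\end{equation}
The next lemma reduces both conditions to the same scalar inequality.

\begin{lemma}\label{lem:scalar}
Consider the inequality
\begin{equation}\label{eq:key}
g(\bp)+(\alpha-\beta)R\ge0 .
\end{equation}
If it holds at all points of all upper slices, then $\lambda S_{\alpha,\beta}$
satisfies {\rm(U)} for every $\lambda\ge0$. If it holds at all points of all
lower slices, then $\lambda S_{\alpha,\beta}$ satisfies {\rm(L)} for every
$\lambda\le0$.
\end{lemma}
\begin{proof}
Write $T=T_\alpha(\bp(m,\by))$. Since $(xL(x))'=\alpha L(x)-1$, on either kind
of slice we have
\[
\partial_mT=\alpha L(m)-\alpha\sum_jy_jL(ty_j)=-\frac{\alpha}{t}R .
\]
Also $R=T-C$, where
\begin{equation}\label{eq:C}
C=tL(m)+\sum_{j\notin B}p_jL(p_j)\ge0
\end{equation}
does not depend on $\by$. Consequently,
\[
\partial_m\bigl(\lambda S_{\alpha,\beta}\bigr)=-\frac{\lambda\alpha}{t}\,h(T),
\qquad\text{where } h(T)=(T-C)\Phi'(T).
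\]
Fix $m$. Since $D_m$ is convex, the values of $T$ on $D_m$ form an interval. On
this interval, \eqref{eq:Phi} and \eqref{eq:key} give
\[
h'(T)=\Phi'(T)+R\,\Phi''(T)=\frac{\Phi'(T)}{g}\bigl(g+(\alpha-\beta)R\bigr)\ge0 .
\]
As $T$ is Schur-concave in $\by$, so is $h(T)$. Both statements follow.
\end{proof}

To state the main result of this section, we define
\begin{equation}\label{eq:delta}
\delta_n(\alpha)=
\begin{cases}
(1-\alpha)/(n^{1-\alpha}-1),&0<\alpha<1,\\
1/\ln n,&\alpha=1,\\
(\alpha-1)\,n^{-(\alpha-1)/\alpha},&\alpha>1 .
\end{cases}
\end{equation}
Note that $\delta_n(\alpha)=1/T_\alpha(\bu)$ for $\alpha\le1$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $n\ge2$. The Gibbs measure $\mu_\lambda$ on $\cP_n$ is
associated in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\lambda\ge0$ and $\beta\le\max\{\alpha,1\}+\delta_n(\alpha)$;
\item[\rm(ii)] $\lambda\le0$ and $\beta\ge\min\{\alpha,1\}$.
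\end{itemize}
\end{theorem}
\begin{proof}
Since $S_{\alpha,\beta}$ is bounded on $\cP_n$, the function
$W=W_0+\lambda S_{\alpha,\beta}$ satisfies the bound required in
Theorem~\ref{thm:criterion}. By Lemmas~\ref{lem:ref} and~\ref{lem:scalar}, it
remains to check \eqref{eq:key}.

\smallskip
\noindent\textbf{Case (i).} On an upper slice, $p_j<m$ for all $j\in B$, so
$R\ge0$. Thus \eqref{eq:key} is clear for $\beta\le\alpha$, and we assume
$\beta>\alpha$.

Let $\alpha\le1$. By \eqref{eq:C} we have $R\le T_\alpha(\bp)$, and hence
\[
g+(\alpha-\beta)R\ge1+(1-\alpha)T_\alpha(\bp)-(\beta-\alpha)T_\alpha(\bp)
=1-(\beta-1)T_\alpha(\bp).
\]
This is nonnegative, because $0\le T_\alpha(\bp)\le T_\alpha(\bu)$ and
$\beta-1\le1/T_\alpha(\bu)$.

Let $\alpha>1$. Using $m^\alpha\le g$ and $g\ge n^{1-\alpha}$, we get
\[
(\alpha-1)R=\sum_{j\in B}p_j\bigl(m^{\alpha-1}-p_j^{\alpha-1}\bigr)
\le m^{\alpha-1}\le g^{1-1/\alpha}\le g\,n^{(\alpha-1)/\alpha}.
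\]
Therefore $(\beta-\alpha)R\le\delta_n(\alpha)R\le g$.

\smallskip
\noindent\textbf{Case (ii).} On a lower slice, $p_j>m$ for all $j\in B$, so
$R\le0$. Thus \eqref{eq:key} is clear for $\beta\ge\alpha$. The remaining
possibility is $1\le\beta<\alpha$, and then
\[
(\alpha-\beta)|R|\le(\alpha-1)|R|
=\sum_{j\in B}p_j\bigl(p_j^{\alpha-1}-m^{\alpha-1}\bigr)\le g .\qedhere
\]
\end{proof}

\begin{corollary}
The Gibbs measures of the Shannon entropy, and of the R\'enyi and Tsallis
entropies of every order $\alpha\in(0,\infty)$, are associated for all $n$ and
all $\lambda\in\mathbb R$.
\end{corollary}

For $\alpha<1$ and $\lambda>0$, the R\'enyi measures are thus associated
although $H_\alpha$ is not supermodular \cite{YS}.

We next pass to zero temperature, where association turns into inequalities on
the lattice. Besides subadditivity,
\begin{equation}\label{eq:sub}
S_{\alpha,\beta}(\bp\wedge\bq)\le S_{\alpha,\beta}(\bp)+S_{\alpha,\beta}(\bq),
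\end{equation}
we meet its order dual,
\begin{equation}\label{eq:dual}
S_{\alpha,\beta}(\bp\vee\bq)+S_{\alpha,\beta}(\bu)\ge
S_{\alpha,\beta}(\bp)+S_{\alpha,\beta}(\bq).
\end{equation}
Supermodularity implies \eqref{eq:dual}, since
$S_{\alpha,\beta}(\bp\wedge\bq)\le S_{\alpha,\beta}(\bu)$.

\begin{lemma}\label{lem:zero}
Fix $n$, $\alpha>0$ and $\beta$. If $\mu_\lambda$ is associated along a sequence
$\lambda\to+\infty$, then \eqref{eq:dual} holds for all $\bp,\bq\in\cP_n$. If it
is associated along a sequence $\lambda\to-\infty$, then \eqref{eq:sub} holds
for all $\bp,\bq\in\cP_n$.
\end{lemma}
\begin{proof}
Write $S=S_{\alpha,\beta}$ and $I(A)=\int_Ae^{\lambda S}\,d\nu$. If the closed
sets $A,A'$ are both closed upwards, or both closed downwards, association gives
\begin{equation}\label{eq:I}
I(A)\,I(A')\le I(A\cap A')\,I(\cP_n).
\end{equation}

Let $\lambda\to+\infty$. By continuity we may assume $p_n,q_n>0$. Take
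$A=\{\br:\bp\preceq\br\}$ and $A'=\{\br:\bq\preceq\br\}$, so that
$A\cap A'=\{\br:\bp\vee\bq\preceq\br\}$. The set $A$ is convex and contains a
neighbourhood of $\be$ in $\cP_n$. Hence every neighbourhood of $\bp$ meets $A$
in a set of positive $\nu$-measure. For each $\varepsilon>0$ there is thus a
constant $c>0$, independent of $\lambda$, such that
$I(A)\ge ce^{\lambda(S(\bp)-\varepsilon)}$. The same applies to $A'$. By
Schur-concavity, the right side of \eqref{eq:I} is at most
$e^{\lambda(S(\bp\vee\bq)+S(\bu))}$. Taking logarithms, dividing by $\lambda$,
and letting $\lambda\to\infty$ and then $\varepsilon\to0$, we obtain
\eqref{eq:dual}.

Let $\lambda\to-\infty$. We may assume $\bp,\bq\ne\bu$, since otherwise
\eqref{eq:sub} follows from $S\ge0$. Take $A=\{\br:\br\preceq\bp\}$ and
$A'=\{\br:\br\preceq\bq\}$. These sets are convex and contain a neighbourhood of
$\bu$ in $\cP_n$. Hence $I(A)\ge ce^{\lambda(S(\bp)+\varepsilon)}$, and likewise
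for $A'$. The right side of \eqref{eq:I} is at most
$e^{\lambda S(\bp\wedge\bq)}$, and \eqref{eq:sub} follows in the same way.
\end{proof}

\begin{corollary}
Let $\alpha>0$. On $\cP_n$, inequality \eqref{eq:sub} holds for
$\beta\ge\min\{\alpha,1\}$, and inequality \eqref{eq:dual} holds for
$\beta\le\max\{\alpha,1\}+\delta_n(\alpha)$.
\end{corollary}

For $\alpha>0$, the first statement recovers the subadditivity results of
\cite{cv,YS,BV} for two distributions.

\section{The behavior of $\mu_\lambda$ beyond the thresholds}

In this section we show that both ranges in Theorem~\ref{thm:main} are sharp
when $n$ is large.

\begin{theorem}\label{thm:sharp}
Let $\alpha>0$.
\begin{itemize}
\item[\rm(i)] There is a constant $c=c(\alpha)$ with the following property. If
$n$ is large enough in terms of $\alpha$ and $c$, and
$\beta\ge\max\{\alpha,1\}+c\,\delta_n(\alpha)$, then \eqref{eq:dual} fails on
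$\cP_n$, and $\mu_\lambda$ is not associated for any sufficiently large
$\lambda$. For $\alpha=1$, every $c>1$ has this property.
\item[\rm(ii)] If $\beta<\min\{\alpha,1\}$ and $n$ is large enough in terms of
$\alpha$ and $\beta$, then \eqref{eq:sub} fails on $\cP_n$, and $\mu_\lambda$ is
not associated for any sufficiently negative $\lambda$.
\end{itemize}
\end{theorem}

By Lemma~\ref{lem:zero}, it is enough to violate \eqref{eq:dual} and
\eqref{eq:sub}. We do this in the next two subsections.

\subsection{Counterexample 1: positive temperature}

For an integer $2\le N<n$ and a real number $1/N\le m<1$, consider the following
elements of $\cP_n$:
\begin{gather*}
\bp=\Bigl(m,\frac{1-m}{n-1},\dots,\frac{1-m}{n-1}\Bigr),\qquad
\bq=\Bigl(\frac1N,\dots,\frac1N,0,\dots,0\Bigr),\\
\bv=\Bigl(m,\frac{1-m}{N-1},\dots,\frac{1-m}{N-1},0,\dots,0\Bigr).
\end{gather*}
The vector $\bv$ majorizes $\bp$ and $\bq$. Every common upper bound has first
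partial sum at least $m$ and $N$-th partial sum equal to $1$, so it majorizes
$\bv$ by concavity of the partial sums. Thus $\bv=\bp\vee\bq$.

For $\beta>1$, put
\[
X(\br)=\exp\bigl((\beta-1)(H_\alpha(\bu)-H_\alpha(\br))\bigr)\ge1 .
\]
The difference $S_{\alpha,\beta}(\bu)-S_{\alpha,\beta}(\br)$ equals $X(\br)-1$
times a positive factor independent of $\br$. So \eqref{eq:dual} fails exactly
when
\[
\Gamma:=X(\bv)+1-X(\bp)-X(\bq)>0 .
\]
Increasing $\beta$ replaces $X$ by $X^\sigma$ with $\sigma>1$. This preserves
$\Gamma>0$, because $(x+y-1)^\sigma\ge x^\sigma+y^\sigma-1$ for $x,y\ge1$, by
convexity. We may therefore take $\beta=\max\{\alpha,1\}+c\,\delta_n(\alpha)$.
In what follows, $\alpha$ and $c$ are fixed and $n\to\infty$.

\smallskip
\noindent\textbf{Case $0<\alpha<1$.} Let $m=1/2$, $N=\lfloor n/2\rfloor$,
$M=n^{1-\alpha}$ and $\theta=c/(M-1)$. Then $X(\br)=(g(\bu)/g(\br))^\theta$, and
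\begin{gather*}
g(\bu)=M,\qquad g(\bp)=2^{-\alpha}\bigl(1+(n-1)^{1-\alpha}\bigr),\\
g(\bq)=N^{1-\alpha},\qquad g(\bv)=2^{-\alpha}\bigl(1+(N-1)^{1-\alpha}\bigr).
\end{gather*}
Since $1/n=o(1/M)$, we have
\begin{gather*}
\xi:=\ln\frac{g(\bu)}{g(\bp)}\to\alpha\ln2,\qquad
\zeta:=\ln\frac{g(\bu)}{g(\bq)}\to(1-\alpha)\ln2,\\
\omega:=\ln\frac{g(\bv)g(\bu)}{g(\bp)g(\bq)}=\frac{2^{1-\alpha}-1+o(1)}{M}.
\end{gather*}
As $X(\bv)=e^{\theta(\xi+\zeta-\omega)}$, it follows that
\begin{align*}
\Gamma&=(e^{\theta\xi}-1)(e^{\theta\zeta}-1)
-e^{\theta(\xi+\zeta)}(1-e^{-\theta\omega})\\
&=\frac{\theta}{M}
\Bigl(c\,\alpha(1-\alpha)(\ln2)^2-(2^{1-\alpha}-1)+o(1)\Bigr).
\end{align*}
For a large enough constant $c$, this is positive for all large $n$.

\smallskip
\noindent\textbf{Case $\alpha=1$.} Fix $m\in(0,1)$ and let
$N=\lfloor n^{1-m}\rfloor$. Up to bounded terms, $H_1(\bp)$ and $H_1(\bq)$ equal
$(1-m)\ln n$, and $H_1(\bv)$ equals $(1-m)^2\ln n$. Since $\beta-1=c/\ln n$, we
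obtain
\[
\lim_{n\to\infty}\Gamma=e^{c(2m-m^2)}+1-2e^{cm}=c(c-1)m^2+O(m^3).
\]
For every $c>1$, this is positive if $m$ is small enough.

\smallskip
\noindent\textbf{Case $\alpha>1$.} Let $m=n^{-(\alpha-1)/\alpha}$,
$N=\lfloor n/2\rfloor$ and $K=2^{\alpha-1}$. Then $m^\alpha=g(\bu)$ and
$1/n=o(m)$, so $m\ge1/N$ for large $n$. We have
$X(\br)=(g(\br)/g(\bu))^{1+cm}$ and, with errors $o(m)$,
\[
\frac{g(\bp)}{g(\bu)}\approx2-\alpha m,\qquad
\frac{g(\bq)}{g(\bu)}\approx K,\qquad
\frac{g(\bv)}{g(\bu)}\approx1+K-\alpha Km .
\]
Let $f(x)=(1+x)\ln(1+x)-x\ln x$. The expansion $x^{1+cm}=x+cm\,x\ln x+O(m^2)$
gives
\[
\Gamma=m\Bigl(c\bigl(f(K)-f(1)\bigr)-\alpha(K-1)+o(1)\Bigr).
\]
The function $f$ is strictly increasing and $K>1$. For a large enough constant
$c$, we thus have $\Gamma>0$ for all large $n$. This proves part (i).

\subsection{Counterexample 2: negative temperature}

Let $\beta<\min\{\alpha,1\}$. Choose integers $1\le j<N\le l$, and put
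$\varepsilon=j/N$, $d=(1-\varepsilon)/l$ and $n=j+l$. Then $d<1/N$. Consider the
following elements of $\cP_n$:
\[
\bp=\bigl(\varepsilon-(j-1)d,\,d,\dots,d\bigr),\qquad
\bq=\Bigl(\frac1N,\dots,\frac1N,0,\dots,0\Bigr).
\]
Their $k$-th partial sums are $\varepsilon+(k-j)d$ and $\min\{k/N,1\}$. The
second is the smaller for $k\le j$, and the first is the smaller for $k\ge j$.
Hence $\br=\bp\wedge\bq$ has $j$ entries equal to $1/N$, followed by $l$ entries
equal to $d$. Put
\[
\Delta=H_\alpha(\br)-\max\{H_\alpha(\bp),H_\alpha(\bq)\}.
\]
If $(1-\beta)\Delta\ge\ln2$, then
$e^{(1-\beta)H_\alpha(\br)}\ge
e^{(1-\beta)H_\alpha(\bp)}+e^{(1-\beta)H_\alpha(\bq)}$, and \eqref{eq:sub}
fails. We show that this can be arranged in each case.

\smallskip
\noindent\textbf{Case $0<\alpha<1$.} Take $j=N-1$ and
$l=\lceil N^{1/(1-\alpha)}\rceil$, and let $N\to\infty$. Then
$ld^\alpha\sim N^{1-\alpha}$ and $j/l\to0$. So
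$g(\bp)\sim g(\bq)=N^{1-\alpha}$, while $g(\br)\sim2N^{1-\alpha}$. Thus
$\Delta\to\ln2/(1-\alpha)$, which exceeds $\ln2/(1-\beta)$ because
$\beta<\alpha$.

\smallskip
\noindent\textbf{Case $\alpha=1$.} Take $N$ even, $j=N/2$ and $l=N^2$. Then
$H_1(\bq)=\ln N$ and $H_1(\bp)=\ln N+O(1)$, while $H_1(\br)\ge\frac32\ln N$.
Thus $\Delta\to\infty$ as $N\to\infty$.

\smallskip
\noindent\textbf{Case $\alpha>1$.} Take $N$ large and
$j=\lceil N^{1/\alpha}\rceil$, and let $l\to\infty$. Then
$g(\bp)\to\varepsilon^\alpha\ge N^{1-\alpha}=g(\bq)$ and
$g(\br)\to\varepsilon N^{1-\alpha}$. Thus
$\Delta\to\ln(1/\varepsilon)/(\alpha-1)$, and this limit tends to infinity with
$N$.

\smallskip
Appending zeros to $\bp$ and $\bq$ gives a violation of \eqref{eq:sub} in every
higher dimension. This proves part (ii), and completes the proof of
Theorem~\ref{thm:sharp}.\qed

\medskip
Since $\delta_n(\alpha)\to0$, Theorems~\ref{thm:main} and~\ref{thm:sharp},
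together with Lemma~\ref{lem:zero}, give the full characterization.

\begin{corollary}
Let $\alpha>0$ and $\beta\in\mathbb R$.
\begin{itemize}
\item[\rm(i)] The measure $\mu_\lambda$ is associated for all $n$ and all
$\lambda\ge0$ if and only if \eqref{eq:dual} holds in every dimension, and this
happens if and only if $\beta\le\max\{\alpha,1\}$.
\item[\rm(ii)] The measure $\mu_\lambda$ is associated for all $n$ and all
$\lambda\le0$ if and only if $S_{\alpha,\beta}$ is subadditive in every
dimension, and this happens if and only if $\beta\ge\min\{\alpha,1\}$.
\end{itemize}
In particular, $\mu_\lambda$ is associated for all $n$ and all real $\lambda$ if
and only if $\beta$ lies in the closed interval with endpoints $\alpha$ and $1$.
\end{corollary}

We have not determined the best constant in Theorem~\ref{thm:sharp}(i) for
$\alpha\ne1$, nor the finite-dimensional correction to the threshold for
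$\lambda\le0$.

\end{document}
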